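\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\argmin{\mathop{\rm argmin}}
\newcommand\tr{\mathop{\rm tr}}
\newcommand\diag{\mathop{\rm diag}}
\newcommand\R{{\mathbf{R}}}
\newcommand\F{{\mathcal{F}}}
\title{The worst-case rate of iterated change of basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We determine the worst-case rate of Vavasis's secant method, with exact
line search, on strongly convex functions of $n$ variables with
Lipschitz gradient. Reaching accuracy $\epsilon$ takes
$\Theta(\log^{n-1}(1/\epsilon))$ iterations. For $n\ge3$ the method need
not converge linearly, even if the Hessian is continuous and
arbitrarily close to the identity. The method has the same iterates as
the self-scaling BFGS method of Oren and Luenberger, for which we also
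obtain the sharp bound $\Theta(\log^{n}(1/\epsilon))$ under a Wolfe
line search.
\end{abstract}

\section{Change of basis for nonquadratic functions}
Let $\F(n,\kappa)$ be the set of functions $f:\R^n\to\R$ that, for some
$\mu>0$, are $\mu$-strongly convex and have a $\kappa\mu$-Lipschitz
gradient. We study the following algorithm of Vavasis \cite{Vavasis}
on this class. The matrix $Z_k$ accumulates the changes of basis, and
$Z_0=I$.
\begin{tabbing}
++++\=++\=++\=\kill
\> {\bf Algorithm 1} \\
{[1]}\>for $k=0,1,\ldots$ \\
{[2]}\>\>$p_k:=-Z_k^T\nabla f(x_k)$; \\
{[3]}\>\>$\alpha_k:=\argmin\{f(x_k+\alpha Z_kp_k):\alpha\ge0\}$; \\
{[4]}\>\>$x_{k+1}:=x_k+\alpha_kZ_kp_k$; \\
{[5]}\>\>$q_k:=-Z_k^T\nabla f(x_{k+1})$; \\
{[6]}\>\>$Z_{k+1}:=Z_k(I+p_kq_k^T/\|p_k\|^2)$; \\
{[7]}\> end
\end{tabbing}
Progress is measured by
$$\delta_k=\frac{f(x_k)-\min f}{f(x_0)-\min f},$$
which is taken to be zero once the minimizer has been reached.

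For quadratic $f$, Vavasis shows that Algorithm 1 is linear conjugate
gradient, and he argues that the changes of basis improve the effective
conditioning. For other $f$, each change of basis is fitted to a
different Hessian. It also has determinant one, so it cannot shrink one
direction without stretching another. We ask how much harm the
accumulated changes can do. In particular, does the algorithm keep the
linear rate of the steepest descent method from which it is built?
We shall see that it does only when $n\le2$. Each further dimension
costs one factor of $\log(1/\epsilon)$.

We first eliminate $Z_k$ in favor of $B_k=(Z_kZ_k^T)^{-1}$. Let
$g_k=\nabla f(x_k)$. When one iteration is under discussion we drop
$k$, mark the next iteration by $+$, and write
$$d=-B^{-1}g,\qquad \gamma=g^TB^{-1}g,\qquad s=x_+-x,\qquad y=g_+-g.$$

\begin{lemma}\label{lem:update}
Algorithm $1$ searches along $d$, and
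$B_+=B+(yy^T-gg^T)/\gamma$.
\end{lemma}
\begin{proof}
Clearly $Zp=d$ and $\|p\|^2=\gamma$. The line search gives $p^Tq=0$, so
the inverse of $l=I+pq^T/\gamma$ is $I-pq^T/\gamma$. Hence
$$l^{-T}l^{-1}=I+\bigl((p-q)(p-q)^T-pp^T\bigr)/\gamma.$$
Multiply by $Z^{-T}$ on the left and $Z^{-1}$ on the right, and use
$Z^{-T}p=-g$ and $Z^{-T}(p-q)=y$.
\end{proof}

\section{Equivalence to self-scaling BFGS}
The self-scaling BFGS method of Oren and Luenberger \cite{OL}, in the
form analyzed by Nocedal and Yuan \cite{NY}, is as follows. Here
$\hat B_0=I$, and the constants $0<c_1<1/2$ and $c_1<c_2<1$ are fixed.
\begin{tabbing}
++++\=++\=++\=\kill
\> {\bf Algorithm 2} \\
{[1]}\>for $k=0,1,\ldots$ \\
{[2]}\>\>choose $s=-\alpha\hat B^{-1}g$, $\alpha>0$, satisfying the Wolfe conditions \\
\>\>\>$f(x+s)\le f(x)+c_1g^Ts$ and $\nabla f(x+s)^Ts\ge c_2g^Ts$; \\
{[3]}\>\>$x_+:=x+s$; \\
{[4]}\>\>$\displaystyle\hat B_+:=\frac{y^Ts}{s^T\hat Bs}
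\Bigl(\hat B-\frac{\hat Bss^T\hat B}{s^T\hat Bs}\Bigr)+\frac{yy^T}{y^Ts}$; \\
{[5]}\> end
\end{tabbing}
If $\hat B$ is a positive multiple of a matrix $B$, then substitution in
step [4] gives $\hat B_+=(y^Ts/s^TBs)B_+$, where
\begin{equation}
B_+=B-\frac{gg^T}{\gamma}+\rho\,\frac{yy^T}{\gamma},
\qquad \rho=\Bigl(\frac{\gamma}{y^Td}\Bigr)^2.
\label{eq:update}
\end{equation}
Positive multiples do not affect the search ray, so we may describe
Algorithm 2 by \eqref{eq:update} with $B_0=I$. The usual determinant
formula for a BFGS update gives $\det B_+=\rho\,(y^Td/\gamma)^2\det B$,
so $\det B_k=1$ for all $k$. An exact line search has $y^Td=\gamma$ and
$\rho=1$. By Lemma~\ref{lem:update}, Algorithm 1 is therefore
self-scaling BFGS with exact line search, and we can treat the two
algorithms together.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\kappa>1$. Put $\nu=n-1$ for Algorithm $1$ and $\nu=n$
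for Algorithm $2$. There is a constant $C$, depending only on $n$ and
$\kappa$ (and on $c_1,c_2$ for Algorithm $2$), such that the following
hold.
\begin{enumerate}
\item[(a)] For every $f\in\F(n,\kappa)$, every $x_0$ and every $k$,
$$\delta_k\le\exp(1-k^{1/\nu}/C).$$
\item[(b)] For some $f\in\F(n,\kappa)$ there is an execution with
$$\delta_k\ge\exp(-Ck^{1/\nu})\quad\mbox{for all }k.$$
For each $T$, there is a $C^\infty$ function in $\F(n,\kappa)$ with an
execution obeying this bound for all $k\le T$.
\item[(c)] For some $C^2$ function in $\F(n,\kappa)$ there is an
execution with $\delta_k=\exp(-k^{1/\nu+o(1)})$.
\end{enumerate}
The executions of Algorithm $2$ in (b) and (c) satisfy the strong Wolfe
conditions.
\end{theorem}

Thus, for fixed $n$ and $\kappa$, the worst-case number of iterations
needed for $\delta_k\le\epsilon$ is $\Theta(\log^\nu(1/\epsilon))$, even
over $C^\infty$ functions.

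The closest earlier work is \cite{NY}. Nocedal and Yuan prove that
Algorithm 2 converges globally on convex functions and that, for
sufficiently smooth $f$, its directions approach the Newton directions.
The drawback they find is in the step lengths, and it disappears with an
exact line search. Theorem~\ref{thm:main} supplies a global rate and
exhibits a drawback that an exact line search does not remove. We know
of no earlier rate for either algorithm on $\F(n,\kappa)$. Unscaled BFGS
is known to converge R-linearly on $C^2$ functions in this class
\cite{Powell76,BNY}, with explicit rates given in \cite{JJM1,JJM2}, so
the loss is caused by the scaling. Among recent negative results, BFGS
with exact line search can have Q-order one, although it remains
superlinear \cite{LLW}, and DFP can fail to converge on strongly convex
functions when the line search is inexact \cite{DFP}.

\section{The upper bound}
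In this section we prove part (a). The customary analysis of BFGS uses
the trace and determinant of $B$ \cite{Powell76,BN}. Here these only
bound the conditioning of $B$ by a power of $1/\delta$. We supplement
them with one potential function for each eigenvalue of $B$.

By rescaling $f$ and $x$, which does not affect \eqref{eq:update},
assume that $\mu=1$ and $f(x_0)-\min f=1$. Then $\|g\|^2\ge2\delta$. Let
$\Delta=f(x)-f(x_+)$. There is a constant $M\ge\kappa$ with
\begin{equation}
|g^Ts|\le M\Delta,\qquad \max(1,\rho)\|y\|^2\le M\Delta.
\label{eq:M}
\end{equation}
Indeed, $\|y\|\le\kappa\|s\|$ always. An exact search has
$\Delta\ge\|s\|^2/2$ and $|g^Ts|=y^Ts$. A Wolfe search has
$\|s\|^2/2\le|g^Ts|\le\Delta/c_1$ and $\rho\le(1-c_2)^{-2}$.
Since $\gamma\ge2\delta/\tr B$, we obtain
$\tr B_+\le(1+M\Delta/\delta)\tr B\le(\delta/\delta_+)^M\tr B$, and so
\begin{equation}
\tr B_k\le n\delta_k^{-M}.
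\label{eq:trace}
\end{equation}

Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $B$, and let
$g^{(i)}$ be the components of $g\ne0$ in a corresponding orthonormal
eigenbasis. For $t>0$ put
$$\pi_i=\frac{(g^{(i)})^2}{\lambda_i\gamma},\qquad
w_i=\frac{t\lambda_i}{1+t\lambda_i},\qquad
\eta(t)=\sum_i\pi_iw_i=\frac t\gamma\,g^T(I+tB)^{-1}g.$$
The $\pi_i$ sum to one. Hence $0<\eta<1$, and
\begin{equation}
\eta(t')\ge\min(1,t'/t)\,\eta(t)\qquad(t,t'>0).
\label{eq:etascale}
\end{equation}
We also use the gap between $f$ and its Moreau envelope in the metric
$tB$:
$$\phi(t)=\max_v\,\{f(x)-f(x+v)-t\,v^TBv/2\}.$$
The quadratic upper and lower bounds on $f$ give
\begin{equation}
\frac{\eta}{2\kappa}\le\frac{t\phi}{\gamma}\le\frac\eta2.
\label{eq:phieta}
\end{equation}
The maximizer $v$ satisfies
\begin{equation}
v^T(I+tB)v\le2\phi,\qquad |g^Tv|\le2\sqrt\kappa\,\phi.
\label{eq:v}
\end{equation}
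The first inequality is strong concavity, and the second follows from
the first, \eqref{eq:phieta} and Cauchy--Schwarz. Finally, define
$$K=10M^2,\qquad \eta_0=\frac1{KM},\qquad
\Psi(t)=\log\phi(t)+K\log\det(I+tB).$$

\begin{lemma}\label{lem:descent}
If $g_+\ne0$ and $\eta(t)\le\eta_0$, then $\Psi_+(t)\le\Psi(t)-\eta(t)$.
\end{lemma}
\begin{proof}
Let $v$ be the maximizer for $\phi_+$, and put $u=s+v$ and
$X=\phi_++\Delta$. By \eqref{eq:M} and \eqref{eq:v},
$$|g^Tu|=|g_+^Tv-y^Tv+g^Ts|
\le2\sqrt\kappa\,\phi_++\sqrt{2M\Delta\phi_+}+M\Delta\le3MX.$$
The matrix $B'=B-gg^T/\gamma$ satisfies $0\preceq B'\preceq B_+$ and
$B's=0$. Therefore the concave function
$w\mapsto f(x)-f(x+w)-tw^TB'w/2$, which vanishes at $0$, is at least $X$
at $u$. Testing the definition of $\phi$ at $\theta u$ gives
$$\phi\ge\theta X-\frac{9M^2t}{2\gamma}(\theta X)^2\qquad(0\le\theta\le1).$$
By \eqref{eq:phieta}, it follows that $1\ge z-\frac94M^2\eta z^2$ for
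all $z\in[0,X/\phi]$. This inequality fails at $z=2$ because
$9M^2\eta<1$. Thus $X/\phi<2$, and taking $z=X/\phi$ yields
$X/\phi\le1+9M^2\eta$. Consequently
$$\log\phi_+-\log\phi\le\phi_+/\phi-1\le9M^2\eta-\Delta/\phi.$$
Next, concavity of $\log\det$, together with \eqref{eq:update},
\eqref{eq:M} and \eqref{eq:phieta}, gives
$$\log\frac{\det(I+tB_+)}{\det(I+tB)}\le\frac{t\rho\|y\|^2}{\gamma}-\eta
\le M\eta\,\frac\Delta\phi-\eta.$$
Add $K$ times this inequality to the previous one and use $KM\eta\le1$.
\end{proof}

For $j=1,\ldots,n$, let
$$\zeta_j=\eta(1/\lambda_j),\qquad
\Phi_j=\min_{t>0}\,\{\Psi(t)-K(j-1+\eta_0/4)\log t\}.$$
Since $\det B=1$, we have $\det(I+tB)\ge\max(1,t)^n$. Also,
$$\frac{\delta}{(\kappa+\lambda_1)\max(1,t)}\le\phi(t)\le1.$$
The expression being minimized is therefore at least
$\log(\delta/(\kappa+\lambda_1))+c|\log t|$ for a constant $c>0$, so the
minimum is attained. Evaluating at $t=1$ for an upper bound and using
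\eqref{eq:trace}, we find
\begin{equation}
|\Phi_j|=O(1+\log(1/\delta)).
\label{eq:range}
\end{equation}

\begin{lemma}\label{lem:levels}
There is a constant $c>0$ such that, for every $j$ and every iteration
with $g_+\ne0$, either $\Phi_j$ decreases by at least $c\,\zeta_j$, or
$j\ge2$ and $\zeta_{j-1}\ge c$.
\end{lemma}
\begin{proof}
Evaluate everything at a $t$ that attains $\Phi_j$, and put
$$\Pi=\sum_{i<j}\pi_i,\qquad E=\sum_{i<j}(1-w_i),\qquad
W=\sum_{i\ge j}w_i.$$
The maximizer $v$ in $\phi$ is unique, so $\phi'(t)=-v^TBv/2$. With
$\chi=tv^TBv/(2\phi)$, stationarity in $t$ reads
\begin{equation}
W=\eta_0/4+E+\chi/K.
\label{eq:stat}
\end{equation}
In particular $t\lambda_j\ge w_j\ge\eta_0/(4n)$, so
$\eta\ge\eta_0\zeta_j/(4n)$ by \eqref{eq:etascale}. If $\eta\le\eta_0$,
Lemma~\ref{lem:descent} gives the first alternative.

Suppose that $\eta>\eta_0$. The optimality condition for $v$ is
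$(I+tB)v=-(g+q)$, where $q=\nabla f(x+v)-g-v$ satisfies
$\|q\|^2\le\kappa^2\|v\|^2\le2\kappa^2\phi$. Hence
\begin{align*}
\chi&=\frac1{2\phi}\sum_iw_i(1-w_i)(g^{(i)}+q^{(i)})^2\\
&\le\frac{\gamma}{t\phi}\sum_i\pi_iw_i^2+2\kappa^2(E+W)\\
&\le\frac{2\kappa}{\eta}(\Pi+W\eta)+2\kappa^2(E+W)
\;\le\;\frac K2\Bigl(\frac\Pi\eta+E+W\Bigr).
\end{align*}
Now \eqref{eq:stat} gives $W\le\eta_0/2+3E+\Pi/\eta$. Since
$\eta\le\Pi+W$ and $\eta_0<\eta<1$, we obtain
$$\eta_0^2/2\le3E\eta+2\Pi.$$
The right side is zero if $j=1$, so $j\ge2$. Clearly
$\Pi\le2\zeta_{j-1}$. Moreover $E\le n/(1+t\lambda_{j-1})$, so
$E\eta\le n\zeta_{j-1}$ by \eqref{eq:etascale}. This proves the second
alternative.
\end{proof}

Fix $T$ with $\delta_T>0$ and let $G=1+\log(1/\delta_T)$. Let $S_j$ be
the sum of $\zeta_j$ over the iterations $k<T$, and let $S_0=0$. The
first alternative of Lemma~\ref{lem:levels} fails on $O(S_{j-1})$
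iterations. On each of these, $\zeta_j\le1$ and $\Phi_j$ increases by
$O(G)$, by \eqref{eq:range}. Summing the changes in $\Phi_j$ gives
$S_j=O(G(1+S_{j-1}))$, and therefore
$$S_j=O(G^j).$$
Since $\zeta_n\ge1/2$, we have $T=O(G^n)$, which is part (a) for
Algorithm 2. For Algorithm 1, the next lemma gives
$T=O(1+S_{n-1})=O(G^{n-1})$ and finishes the proof of (a).

\begin{lemma}
With exact line search, $\zeta_{n-1}>1/(16\kappa^2)$ on at least one of
any two consecutive iterations.
\end{lemma}
\begin{proof}
Suppose that both values are at most $z=1/(16\kappa^2)$. Write $\lambda$
and $\lambda_+$ for the two values of $\lambda_{n-1}$, and $u$ and $u_+$
for the unit search directions. We have
$u^TBu=(\sum\pi_i/\lambda_i)^{-1}$, so Jensen's inequality gives
$z\ge(1+\lambda/u^TBu)^{-1}$. Thus $u^TBu\le2z\lambda$, and likewise
$u_+^TB_+u_+\le2z\lambda_+$.

Since $\sum_{i<n}\pi_i\le2z\le1/2$, every $v$ in the span of the first
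$n-1$ eigenvectors of $B$ has $(g^Tv)^2/\gamma\le v^TBv/2$. Hence
$\lambda_+\ge\lambda/2$. Furthermore $B_+d=y$, from which
$$u^TB_+u=u^TBu\le4z\lambda_+,\qquad y^Td_+=d^TB_+d_+=-d^Tg_+=0.$$
As $y^Tu\ge\|y\|/\kappa$, it follows that $(u^Tu_+)^2\le1-\kappa^{-2}$.
For $v=au+bu_+$ we now have $\|v\|^2\ge(a^2+b^2)/(2\kappa^2)$ and
$v^TB_+v\le4z\lambda_+(a^2+b^2)$. So the Rayleigh quotient of $B_+$ is
at most $\lambda_+/2$ on a two-dimensional subspace, contrary to the
Courant--Fischer theorem.
\end{proof}

\section{Lifting to a higher dimension}
For the lower bounds we prescribe gradients first and find the function
afterward, a strategy familiar from counterexamples such as
\cite{Powell84,DFP}. The mechanism is the following. When one eigenvalue
of $B$ exceeds the others by a factor $e^G$, the algorithm is nearly
confined to a hyperplane. There it can be made to solve a problem in one
fewer variable to accuracy $e^{-cG}$, while $\delta$ falls by only a
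constant factor. The step that leaves the hyperplane can then be made to
widen the gap. We refer to the constructions for Algorithms 1 and 2 as
the \emph{exact case} and the \emph{Wolfe case}.

A \emph{state} in $\R^m$ is a pair $S=(B,g)$ with $B$ symmetric positive
definite. If $g\ne0$, a \emph{step} from $S$ is specified by a vector
$z$ with $z^Td=\gamma$ and a \emph{slack} $\xi\in[0,1)$. Its result is
\begin{equation}
B_+=B+(zz^T-gg^T)/\gamma,\qquad g_+=g+y,\qquad y=(1-\xi)z.
\label{eq:step}
\end{equation}
This is just \eqref{eq:update}, and $g_+^Td=\xi g^Td$. The \emph{angle}
of the step is the angle between $z$ and $d$. An invertible matrix $P$
acts on states by $PS=(PBP^T,Pg)$. It carries steps to steps, replacing
$z$ by $Pz$ and $d$ by $P^{-T}d$ and preserving the slack.

Fix $\tau\in(0,1/2]$. Two states $S=(B,g)$ and $S'=(B',g')$ form a
\emph{link of defect} $\omega$ if there are a matrix $P$ and a step from
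$S$ such that
\begin{itemize}
\item the result of the step is $PS'$, and $\|P-I\|\le\omega$;
\item $\|y-(g'-g)\|\le\omega\|g'-g\|$;
\item the angle is at most $\tau+\omega$;
\item the slack is zero in the exact case, and at most $\tau$ in the
Wolfe case.
\end{itemize}
A \emph{chain} is a sequence of states in which consecutive pairs are
links. The matrices $P$ will be absorbed into a change of basis in
Section~\ref{sec:function}. For $a,b>0$, the \emph{lift} of $(B,g)$ is
the state $(\diag(b,B),(a,g))$ in $\R^{m+1}$.

\begin{lemma}\label{lem:lift}
There is an absolute constant $C_0\ge2$ with the following property.
Let $S,S'$ form a link of defect $\omega\le1/10$, and suppose that
$\|g\|/a$ and $\|g'-g\|/a$ lie in $[1/R,R]$. If
$\omega'=C_0R^4\|B\|/b\le1$, then the lifts of $S$ and $S'$ form a link
of defect $\omega+\omega'$.
\end{lemma}
\begin{proof}
Scale the gradients so that $a=1$. Let the given step have data $z,\xi$
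and result $(B_+,g_+)=P_0S'$. The lift of $S$ has
$$\tilde g=(1,g),\qquad\tilde d=(-1/b,d),\qquad\tilde\gamma=\gamma+1/b.$$
Put $\theta=1/(b\tilde\gamma)$ and $\sigma=\sqrt{1-\theta}$. Then
$\gamma=\sigma^2\tilde\gamma$ and $\theta\le R^2\|B\|/b\le1/2$. Define
$$h=(\sigma,-\theta g/\sigma),\qquad \tilde z=(0,z)+h-(1,0).$$
Direct multiplication shows that
\begin{align}
\tilde z^T\tilde d&=\tilde\gamma\bigl(\theta(1-\sigma)+\sigma^2+\theta\sigma\bigr)
=\tilde\gamma,\notag\\
b\,hh^T&=\diag(b,gg^T/\gamma)-\tilde g\tilde g^T/\tilde\gamma.
\label{eq:h}
\end{align}
Let $P$ be the linear map determined by
$$P(1,0)=h,\qquad P(0,z)=\sigma\tilde z,\qquad
P(0,w)=(0,w)\mbox{ for }w\perp d.$$
The vector $g+z$ and the range of $B-gg^T/\gamma$ are orthogonal to $d$.
Using \eqref{eq:h}, we therefore get
\begin{align*}
P(1,g_+)&=h+(0,g+z)-\xi\sigma\tilde z=\tilde g+(1-\sigma\xi)\tilde z,\\
P\diag(b,B_+)P^T&=b\,hh^T+\diag(0,B-gg^T/\gamma)+\tilde z\tilde z^T/\tilde\gamma\\
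&=\diag(b,B)+(\tilde z\tilde z^T-\tilde g\tilde g^T)/\tilde\gamma.
\end{align*}
Thus the step with vector $\tilde z$ and slack $\sigma\xi\le\xi$ carries
the lift of $S$ to the image under $P\diag(1,P_0)$ of the lift of $S'$.

It remains to estimate the errors. We have $\|h-(1,0)\|\le3\theta R$ and
$\|z\|\ge0.9/R$, so $\|\tilde z-(0,z)\|=O(\theta R^2)\|z\|$. Since
$\|z\|\le2.2\|g'-g\|$, the new gradient increment differs from $(0,y)$
by $O(\theta R^2)\|g'-g\|$. The angle between $z$ and $d$ is at most
$0.6$, so the coefficient of $(0,z)$ in the decomposition of a unit
vector used to define $P$ is at most $2/\|z\|$ in magnitude. Hence
$\|P-I\|=O(\theta R^2)$. Finally, the angle between $\tilde d$ and
$(0,d)$ is at most $1/(b\|d\|)\le R\|B\|/b$. All of these relative
errors are $O(R^4\|B\|/b)$.
\end{proof}

\section{Slow chains}
Put $r=1+\tau^2$. A state is \emph{aligned} if $B$ is diagonal in a
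labeled orthonormal basis $e_1,\ldots,e_m$ and $g$ is a nonzero multiple
of one basis vector, called the \emph{leader}. The basis will rotate as
we proceed, and the labels will rotate with it. From an aligned state,
the choice $z=-g$ has angle zero, leaves $B$ unchanged and gives
$g_+=\xi g$. With $\xi=0$ we call this the \emph{closing step}.

We define runs and moves by induction on the dimension. A \emph{run} in
$\R^1$ consists of some steps $g\mapsto\tau g$ (none in the exact case)
and then the closing step. A run in $\R^m$, $m\ge2$, consists of some
moves and then the closing step. A \emph{move} goes from one aligned
state to another and involves a \emph{partner} distinct from the leader.
To describe the two kinds of move, let the leader be $e_1$ with
eigenvalue $b$, let the partner be $e_2$ with eigenvalue $\beta$, and
let $g=ae_1$ with $a>0$.

A \emph{plain move} has two steps, both with zero slack and both in the
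plane of $e_1,e_2$. The first has $z=-a(e_1+\tau e_2)$ and angle
$\arctan\tau$. In this plane its result is
\begin{equation}
B_+=b(e_1+\tau e_2)(e_1+\tau e_2)^T+\beta e_2e_2^T,\qquad g_+=-a\tau e_2.
\label{eq:first}
\end{equation}
Let $u_1=(e_1+\tau e_2)/\sqrt r$ and $u_2=(e_2-\tau e_1)/\sqrt r$. Then
$d_+=a\tau\sqrt r\,u_2/\beta$ and $\gamma_+=a^2\tau^2/\beta$. The second
step has $z=a\tau u_2/\sqrt r$ and angle zero. It yields the matrix
$rb\,u_1u_1^T+(\beta/r)u_2u_2^T$ and the gradient
$-a\tau^2u_1/\sqrt r$. So a plain move has defect zero and transfers a
factor $r$ from the partner's eigenvalue to the leader's.

A \emph{slow move} requires $b\ge2\beta$. It opens with the step
\eqref{eq:first}, with $\tau$ replaced by
$\tau'=\tau\sqrt{1-\beta/(rb)}$. The resulting $2\times2$ block has
determinant $b\beta$ and trace $rb+\beta/r$, so its eigenvalues are $rb$
and $\beta/r$. Its unit eigenvectors $u_1,u_2$ take the places of
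$e_1,e_2$. From $e_1^TB_+e_1=b$ we obtain
$$(u_1^Te_2)^2=\frac{\tau^2}{r-\beta/(rb)}\in[\tau^2/2,1/2].$$
Hence $g_+=g'+w_0$, with $g'$ along $u_1$, $w_0$ along $u_2$, and
\begin{equation}
\tau^2\|g\|/2\le\|g'\|\le\|w_0\|\le\|g'+w_0\|\le\|g\|/2.
\label{eq:move}
\end{equation}
The new state is thus the lift of an aligned state in $u_1^\perp$ whose
leader is $u_2$. The slow move continues with the lift of any run from
that state, called its \emph{inner run}. It is a chain when $b$ is large
enough for Lemma~\ref{lem:lift} to apply.

In either kind of move the gradients are $g,\,g'+w_0,\ldots,g'+w_p=g'$,
where \eqref{eq:move} holds and $w_0,\ldots,w_p$ are the gradients of a
lower-dimensional run orthogonal to $g'$. (For a plain move this run is
a closing step.) This implies that the path of gradients never comes
close to itself.

\begin{lemma}\label{lem:chord}
Let $g_0,g_1,\ldots$ be the gradients of a run in $\R^m$, or of an
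infinite sequence of moves, in which case put $g_\infty=0$. The
parameter $\tau$ may vary between moves. Then $\|g_k\|$ is nonincreasing,
and for $k<l$,
$$\sum_{k\le i<l}\|g_{i+1}-g_i\|\le10^{m-1}\|g_k-g_l\|.$$
\end{lemma}
\begin{proof}
The case $m=1$ is clear, and monotonicity follows by induction from
\eqref{eq:move}. Let $C=10^{m-2}$. By induction, a move starting at $g$
has length at most $\frac32\|g\|+C\|w_0\|\le2C\|g\|$, and the same bound
holds for a closing step. Each move at least halves the gradient, so the
entire path from $g$ onward has length at most $4C\|g\|$. From
$g_k=g'+w_i$ onward its length is at most
$C\|w_i\|+4C\|g'\|\le5C\|g_k\|$. If $g_k$ and $g_l$ have the form
$g'+w_i$ and $g'+w_j$ in one move, the claim is the induction hypothesis.
Otherwise $\|g_l\|\le\|g_k\|/2$, so $5C\|g_k\|\le10C\|g_k-g_l\|$.
\end{proof}

A \emph{round} in $\R^m$ is a sequence of $m-1$ moves whose net effect
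is to multiply the leader's eigenvalue by $r^{m-1}$ and divide every
other eigenvalue by $r$. A \emph{plain round}, with one plain move for
each partner, is available from any aligned state. Call a chain starting
at $(B_0,g_0)$ \emph{$R$-bounded} if throughout it
$\|B_k\|\le R\|B_0\|$ and $\|g_{k+1}-g_k\|\ge\|g_0\|/R$. Let
$\nu_m=m-1$ in the exact case and $\nu_m=m$ in the Wolfe case.

\begin{lemma}\label{lem:round}
For $m\ge2$ there is $A=A(m,\tau)\ge1$ with the following property. Let
$G\ge2m$ be an integer. Consider an aligned state in $\R^m$ whose leader
has eigenvalue $b$ and whose other eigenvalues all equal $\beta$, where
$b\ge e^{AG}\beta$. Then there is an $e^{AG}$-bounded round from this
state with between $G^{\nu_m-1}$ and $AG^{\nu_m-1}$ links, each of
defect $me^{-G}$.
\end{lemma}
\begin{proof}
We use induction on $m$. Implied constants depend on $m$, $\tau$ and
$A(m-1,\tau)$, and we choose $A(m,\tau)$ last. For $m=2$ in the exact
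case, a plain move suffices. For $m=2$ in the Wolfe case, take a slow
move whose inner run has $G$ steps before its closing step.

For $m\ge3$, let the leader have label 1 and make one slow move with
each of the partners $2,\ldots,m$. The first inner run starts from the
eigenvalues $\beta/r,\beta,\ldots,\beta$. A plain round in $\R^{m-1}$
multiplies the ratio of the first of these to the others by $r^{m-1}$.
After $N_0=O(G)$ plain rounds the ratio therefore exceeds
$e^{A(m-1,\tau)G}$. We continue with $G$ rounds from the induction
hypothesis, which only increase the ratio, and then the closing step.
Each of the other $m-2$ inner runs consists of $N=N_0+G$ plain rounds
and the closing step.

The eigenvalue with label $j\ge2$ is multiplied by $r^{(m-2)N}$ in the
inner run that it leads, and by $r^{-N}$ in each of the other $m-2$.
These factors cancel. What remains is the effect of the $m-1$ opening
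steps, so we have a round. It has at least $G^{\nu_{m-1}}=G^{\nu_m-1}$
links and at most $O(G+G^{\nu_m-1})=O(G^{\nu_m-1})$.

We now check the estimates, including those for $m=2$. An inner run is
made of $O(G)$ rounds or one-dimensional steps, followed by a closing
step. Each of these pieces is $e^{O(G)}$-bounded, and its net effect on
the eigenvalues and on the gradient norm is a bounded factor, by
\eqref{eq:move}. So every inner run is $e^{O(G)}$-bounded, and all
matrices in all inner runs have norm at most $e^{O(G)}\beta$. For large
$A$, the leader's eigenvalue is therefore at least twice the partner's
at each opening step. The inner gradients satisfy
$\|w_{i+1}-w_i\|/2\le\|w_i\|\le\|w_0\|$, so by \eqref{eq:move} we may
take $R=e^{O(G)}$ in Lemma~\ref{lem:lift}. The inner links have defect
$(m-1)e^{-G}\le1/10$, and lifting adds $e^{O(G)}\beta/b\le e^{-G}$ when
$A$ is large. Finally, the matrices of the round have norm at most
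$r^{m-1}b$, and its gradient increments are at least
$e^{-O(G)}\|g_0\|$. It is thus $e^{AG}$-bounded for large $A$.
\end{proof}

\section{Recovering the objective function}
\label{sec:function}
In this section we prove parts (b) and (c). Let $\tau$ be small, in a
manner depending only on $n,\kappa,c_1,c_2$. Starting from $(I,e_1)$ in
$\R^n$, we perform infinitely many rounds, the $i$th with parameter
$\tau_i$. Put
$$D_i=2A(n,\tau_i)/\tau_i^2,\qquad G_i=\lfloor i/D_i\rfloor.$$
For (b), take $\tau_i=\tau$. For (c), let $\tau_i$ pass through the
values $\tau,\tau/2,\tau/3,\ldots$, staying at each long enough that
$D_i=O(\log i)$. In both cases we can choose $i_0\ge2$ so that
$G_i\ge2n$ for $i\ge i_0$ and
$$\sum_{i\ge i_0}A(n,\tau_i)\,G_i^{\nu-1}\,ne^{-G_i}\le\tau.$$
The rounds before $i_0$ are plain. At the start of round $i\ge i_0$, the
eigenvalues other than the leader's are equal, and the ratio of the
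leader's to them is
$$\prod_{j<i}(1+\tau_j^2)^n\ge e^{i\tau_i^2/2}\ge e^{A(n,\tau_i)G_i}.$$
We may therefore take round $i$ from Lemma~\ref{lem:round} with $G=G_i$.

This gives an infinite chain $S_k=(B_k,g_k)$ whose defects $\omega_k$
sum to at most $\tau$. If link $k$ belongs to round $i$, then
$$k\ge\sum_{i_0\le j<i}G_j^{\nu-1},\qquad
\|g_k\|\ge(\tau_i^2/2)^{(n-1)i},$$
the latter by \eqref{eq:move}. Consequently
\begin{equation}
\log(1/\|g_k\|)\le
\begin{cases}O(k^{1/\nu})&\mbox{for (b)},\\
k^{1/\nu+o(1)}&\mbox{for (c)}.\end{cases}
\label{eq:slow}
\end{equation}
For link $k$ in round $i$, let
$\varepsilon_k=\tau_i+\sum_{l\ge k}\omega_l$. This sequence is
nonincreasing and at most $2\tau$, and for (c) it tends to zero. From
now on, implied constants depend only on $n$.

\medskip\noindent{\em Removing the defects.}
Let $P_k$ be the matrix of link $k$, and put
$$Q_k=(P_kP_{k+1}P_{k+2}\cdots)^{-1}=I+O(\varepsilon_k).$$
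Since $Q_kP_k=Q_{k+1}$, applying $Q_k$ to the step of link $k$ gives a
step whose result is exactly $Q_{k+1}S_{k+1}$. So the states $Q_kS_k$
obey \eqref{eq:step} with no error. Write $\hat g_k=Q_kg_k$ and
$\ell_k=\|g_{k+1}-g_k\|$, and let $s_k$ be the vector of length $\ell_k$
along the search direction of $Q_kS_k$. By the definition of a link,
both $s_k$ and $\hat g_{k+1}-\hat g_k$ equal
$g_{k+1}-g_k+O(\varepsilon_k\ell_k)$.

\medskip\noindent{\em The iterates.}
Lemma~\ref{lem:chord} shows that $\sum\ell_k<\infty$. Define
$$x_k=-\sum_{i\ge k}s_i,\qquad v_k=\hat g_k-x_k,\qquad
h_k(x)=v_k^T(x-x_k)-\sum_{i\ge k}v_i^Ts_i,$$
and let $x_\infty$, $v_\infty$, $h_\infty$ and $\varepsilon_\infty$ be
zero. For $k<l\le\infty$, put $\Lambda=\sum_{k\le i<l}\ell_i$. Then
$x_l-x_k=g_l-g_k+O(\tau\Lambda)$. For small $\tau$,
Lemma~\ref{lem:chord} gives $\Lambda=O(\|x_l-x_k\|)$, and in particular
the points are distinct. Moreover,
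\begin{equation}
\begin{split}
\|v_l-v_k\|&=O(\varepsilon_k\|x_l-x_k\|),\\
h_l(x_l)-h_k(x_l)=\sum_{k\le i<l}(v_i-v_k)^Ts_i
&=O(\varepsilon_k\|x_l-x_k\|^2).
\end{split}
\label{eq:jets}
\end{equation}

\medskip\noindent{\em The function.}
We glue the affine functions $h_k$ by Whitney's construction, using the
following fact \cite[Chapter VI, \S\S1--2]{Stein}. For a nonempty closed
set $X\subset\R^n$, let $\varrho(x)$ be the distance from $x$ to $X$.
There is a locally finite $C^\infty$ partition of unity $\{\psi_j\}$ on
$\R^n\setminus X$, with points $a_j\in X$, such that each $x$ lies in
$O(1)$ of the supports, and on the support of $\psi_j$ we have
$\|x-a_j\|=O(\varrho)$, $\nabla\psi_j=O(\varrho^{-1})$ and
$\nabla^2\psi_j=O(\varrho^{-2})$.

Take $X=\{x_k:0\le k\le\infty\}$ and write $a_j=x_{k(j)}$. Set
$h=\sum_j\psi_jh_{k(j)}$ off $X$, and $h(x_k)=h_k(x_k)$. For
$x\notin X$, let $k$ be the least index $k(j)$ among the supports
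containing $x$. By \eqref{eq:jets}, each relevant $h_{k(j)}-h_k$ has
value $O(\varepsilon_k\varrho^2)$ and gradient
$O(\varepsilon_k\varrho)$ at $x$. Differentiating
$h-h_k=\sum_j\psi_j(h_{k(j)}-h_k)$ gives
$$\nabla^2h(x)=O(\varepsilon_k).$$
Near an isolated point $x_l$ of $X$ only the index $l$ occurs, so
$h=h_l$ there. As $x\to0$, the relevant points $a_j$ are $O(\|x\|)$, so
$k\to\infty$. Comparison with $h_\infty=0$ in \eqref{eq:jets} then gives
$h(x)=O(\varepsilon_k\|x\|^2)$ and
$\nabla h(x)=O(\varepsilon_k\|x\|)$. It follows that $h$ is $C^\infty$
away from the origin and has an $O(\tau)$-Lipschitz gradient on $\R^n$.
For (c), $h$ is $C^2$, with zero Hessian at the origin.

The function $F(x)=\|x\|^2/2+h(x)$ has $\nabla F(x_k)=\hat g_k$. Let
$f(x)=F(Q_0^{-T}x)$. Then $f\in\F(n,\kappa')$ with
$\kappa'=1+O(\tau)\le\kappa$. The points $Q_0^Tx_k$ and the states
$Q_0^{-1}Q_kS_k$ satisfy \eqref{eq:update} for $f$. The first matrix is
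$I$, and every displacement is a positive multiple of the search
direction.

In the exact case $g_+^Ts=0$ at each step, so this is the execution of
Algorithm 1. In the Wolfe case $g_+^Ts=\xi g^Ts$ with
$0\le\xi\le\tau\le c_2$, and strong convexity gives
$$f(x)-f(x_+)\ge-g_+^Ts+\frac{y^Ts}{2\kappa'}
\ge\frac{|g^Ts|}{2\kappa'}\ge c_1|g^Ts|$$
for small $\tau$. So this is an execution of Algorithm 2 satisfying the
strong Wolfe conditions. In both cases
$$\delta_k\ge\|Q_0^{-1}Q_kg_k\|^2/\kappa'.$$
Together with \eqref{eq:slow}, this proves the first statement of (b),
and with (a) it proves (c). For the second statement of (b), use
$X=\{x_0,\ldots,x_T\}$ instead. All of its points are isolated, so $f$
is $C^\infty$, and the first $T$ steps and the last inequality are
unchanged for $k\le T$. The proof of Theorem~\ref{thm:main} is complete.

\section{Concluding remarks}
Iterated change of basis terminates finitely on quadratics, yet a
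continuous and arbitrarily small perturbation of the Hessian can slow it
to $\exp(-k^{1/(n-1)+o(1)})$. Steepest descent and unscaled BFGS
converge linearly on the same function. The difference from BFGS is that
\eqref{eq:update} preserves $s^TBs$, whereas BFGS resets it to the
observed curvature $y^Ts$. An eigenvalue that is too large can therefore
survive a step along its own eigenvector.

Our examples are finely tuned and do not contradict the favorable
experiments in \cite{Vavasis}. We have not optimized the dependence of
the constants on $n$ and $\kappa$. With an inexact line search,
Vavasis's update differs from \eqref{eq:update} and no longer preserves
the determinant, and we do not know its worst-case rate.

\end{document}
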